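# Hilbert space geometry and exponentially weak integrability breaking in an XX chain with a defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum geometric tensor (QGT) of a local many-body Hamiltonian is expected to become singular and exponentially large next to an integrable point. We prove this for a nearest-neighbour XX chain of $L$ spins with a weakened bond at two fifths of its length and polynomially small, integrability-preserving disorder. Integrability is broken by a field of strength $r$ on one spin next to that bond. For an energy cutoff $e^{-cL}\le\mu\le L^{-C}$ and $r^2=O(\mu)$, the metric of a typical sample is approximately that of an explicit cone, whose apex is the integrable line. We also find the metric along the conserved occupation numbers. On average the eigenstates lose these quantum numbers for $e^{-cL}\le r\le L^{-C}$, and they keep them for $r\le4^{-L}$. The constants $c,C$ depend on the required accuracy. The threshold for integrability breaking in this chain is therefore exponentially small in its length.

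***Introduction.*** The QGT measures how quickly eigenstates change with the parameters of a Hamiltonian [1]. Pandey *et al.* [2] proposed it as a probe of quantum chaos. They found numerically that it grows polynomially with the system size along integrable families, and exponentially once integrability is broken, even by an exponentially weak perturbation. Later work identified a region of maximal sensitivity next to integrability [3–5]. Using perturbation theory and exact diagonalization, Kim and Polkovnikov [4] predicted the scalings $1/\mu$ across an integrable line and $r^2/\mu^3$ along it, with a maximum of order $1/\mu^2$. They argued that shortest paths are drawn towards integrability.

Sharipov *et al.* [6] turned to the shape of the parameter space. They found a hemisphere in the ergodic regime and a conical singularity at an integrable point, and they asked what geometry results when perturbations commuting with the integrable Hamiltonian are included. Their Hamiltonians are random matrices, as are those of Refs. [7,8]. In such models an eigenstate is coupled to all other states by assumption.

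For local Hamiltonians even the scale of the effect is in question. Bulchandani, Huse and Gopalakrishnan [9] argued that the threshold for chaos can be polynomially or exponentially small. They gave numerical evidence for the second possibility when the perturbation carries a Jordan–Wigner string. At a free-fermion point, perturbations that are local in the fermions give only a polynomial metric [10]. The classical rigorous derivation of the golden rule uses an infinite reservoir [11], and rigorous results for finite isolated systems are available for random-matrix perturbations [12]. Neither setting covers a finite chain at exponentially long times, when each quasiparticle has returned to the perturbation exponentially often.

In this Letter we control those times in a nearest-neighbour chain. We prove the scalings of Ref. [4] with their constants, determine the geometry in the integrable directions, and show that the threshold is exponentially small. To our knowledge, these predictions had not been proved for a local Hamiltonian. We assume neither eigenstate thermalization nor any form of level statistics.

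***Quantum geometric tensor.*** Let $|\nu\rangle$ be an orthonormal eigenbasis of $H$, with energy differences $\omega_{\nu\nu'}$. Put $N=2^L$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The state-averaged metric with cutoff $\mu$ is [2,6]

$$G^\mu_{\alpha\beta}=\frac1N\sum_{\nu,\nu'}\frac{\omega_{\nu\nu'}^2}{(\omega_{\nu\nu'}^2+\mu^2)^2}\langle\nu|\partial_\alpha H|\nu'\rangle\langle\nu'|\partial_\beta H|\nu\rangle .\tag{1}$$

The unregularized metric $G$, where it is defined, satisfies $G\ge G^\mu$ as a quadratic form. Also $G^\mu_{\alpha\alpha}\le\operatorname{tr}(\partial_\alpha H)^2/4\mu^2$, so $\mu^{-2}$ is the largest possible power. We do not average (1) over disorder.

***The spin chain.*** Fix $0<\lambda<1$ and $d\ge20$. Let $L=5n-2$, $m=2n-1$ and $\delta=L^{-d}$. Set $b_m=\lambda$ and $b_j=1$ for $j\neq m$. We consider

$$H=\frac12\sum_{j=1}^{L-1}(b_j+\delta\xi_j)(\sigma_j^x\sigma_{j+1}^x+\sigma_j^y\sigma_{j+1}^y)+\frac12\sum_{j=1}^L(z+\delta\xi'_j)\sigma_j^z+x\sigma^x_m+y\sigma^y_m ,\tag{2}$$

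where the $\xi_j,\xi_j'$ are independent standard Gaussians. The coordinates are $x=r\cos\phi$, $y=r\sin\phi$ and $z$.

Every sample is integrable on the line $r=0$. The Jordan–Wigner transformation [13] gives

$$H_0=\tfrac12\sum_a(z+e_a)q_a,\qquad q_a=2c^\dagger(\psi_a)c(\psi_a)-1 .$$

Here $e_1>\dots>e_L$ and $\psi_a$ are the eigenvalues and eigenvectors of the tridiagonal matrix $h$ with $h_{j,j+1}=b_j+\delta\xi_j$ and $h_{jj}=\delta\xi_j'$.

Two quantities of the clean chain, $\xi=\xi'=0$, enter the results. The first is the golden-rule constant

$$\gamma(z)=\int_{-\infty}^\infty C_0(t)\cos(zt)\,dt ,$$

where $C_0$ is the infinite-temperature autocorrelation function of $\sigma_m^x$ in the infinite chain at $r=z=0$. It is continuous and strictly positive (Appendix B). The second is the doubly stochastic matrix

$$P_{ab}=\langle\psi_a,R\psi_b\rangle^2 ,$$

where $R$ is diagonal and equals $-1$ on the sites $j\le m$ and $+1$ on the others.

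In the theorems, $\varepsilon>0$ and $K\ge1$ are arbitrary and $|z|\le K$. Each theorem asserts that there are $c,C,L_0>0$, depending only on $\varepsilon,K,\lambda,d$, for which its conclusion holds when $L\ge L_0$. Probabilities refer to the disorder at fixed parameters.

***Geometry of integrability breaking.***

**Theorem 1.** *Let $e^{-cL}\le\mu\le L^{-C}$ and $0\le r^2\le K\mu$. With probability at least $1-\varepsilon$, the quadratic form $G^\mu$ lies between $(1-\varepsilon)\,ds^2$ and $(1+\varepsilon)\,ds^2$, where*

$$ds^2=\frac{\gamma(z)}{4\mu}\left(dx^2+dy^2+\frac{r^2}{\mu^2}\,dz^2\right).\tag{3}$$

On the integrable line this gives $G_{xx}\ge\mathrm{const}\cdot e^{cL}$. By contrast, a change of the XX couplings or of the $z$-fields involves only the frequencies $e_a-e_b$. These are at least of order $L^{-3}$, so the metric in those directions is polynomial. This is the dichotomy proposed in Ref. [2]. At $r^2=\mu$ the component $G^\mu_{zz}\approx\gamma/4\mu^2$ attains the maximal power.

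To see the shape, freeze $\gamma$ at $z_0$ and put $\rho=r\sqrt{\gamma/4\mu}$ and $\zeta=(z-z_0)/\mu$. Then

$$ds^2=d\rho^2+\rho^2(d\phi^2+d\zeta^2).\tag{4}$$

This is the cone over a flat cylinder, with scalar curvature $-2/\rho^2$. The integrable coupling has become an angle, and the integrable line has collapsed to the apex. In the limiting metric (4), the shortest path between two points at angular distance at least $\pi$ passes through the apex. In this sense integrability attracts geodesics.

The slices of fixed $z$ are flat, so the singularity is visible only when the integrable direction is included. It differs from the two-dimensional cone of Ref. [6], which requires a cutoff of the order of the level spacing or smaller.

***Geometry along the conserved charges.*** Let $G^\mu_{ab}$ denote (1) for the perturbations $q_a$ and $q_b$. Define the rate matrix $W=\gamma r^2(1-P)$.

**Theorem 2.** *Let $e^{-cL}\le\mu\le L^{-C}$, $r^2\le K\mu$ and $0\le t\le K/\mu$. For any modes $a,b$, with probability at least $1-\varepsilon$,*

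$$\left|\operatorname{tr}(e^{iHt}q_ae^{-iHt}q_b)-(e^{-tW})_{ab}\right|\le\varepsilon,\qquad\left|G^\mu_{ab}-\Big(\frac{W}{2\mu(\mu+W)^2}\Big)_{ab}\right|\le\frac{\varepsilon}{\mu^2}.\tag{5}$$

An eigenvalue $\Gamma\propto r^2$ of $W$ contributes $\Gamma/[2\mu(\mu+\Gamma)^2]$. This rises as $r^2/\mu^3$, reaches $1/8\mu^2$ at $\Gamma=\mu$, and then falls as $1/(\mu r^2)$. The formula thus describes both sides of the peak of maximal sensitivity.

***Threshold for integrability breaking.*** The relaxation in (5) constrains the exact eigenstates. Consider

$$D=\frac1{NL}\sum_{\nu}\sum_a\langle\nu|q_a|\nu\rangle^2 .$$

It equals $1$ for Fock states. It vanishes if every mode is half filled in every eigenstate, as at infinite temperature.

**Theorem 3.** *If $e^{-cL}\le r\le L^{-C}$, then $D\le\varepsilon$ with probability at least $1-\varepsilon$. If $r\le4^{-L}$, then $D\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

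The three theorems have a common mechanism. Because of its string, $\sigma^x_m$ acts on the fermions essentially as the reflection $R$, which affects a finite fraction of all modes. A multi-time correlation function is a determinant built from a product of such reflections. We show that if one time is far from all the others, this product differs from the identity on a finite fraction of the modes, outside an event of exponentially small probability. The correlation function is then exponentially small, *uniformly in all the times*. This estimate takes over the role of the decay of correlations in an infinite reservoir.

To pass from correlation functions to the full evolution, we adapt Pisier's idea of $p$-orthogonal sums [14] and the sewing argument of rough path theory [15]. Complete proofs are given in the Supplemental Material.

***Conclusions and outlook.*** In the chain (2), a field on one spin produces an exponentially large metric, a conical singularity at integrability, and a peak of maximal sensitivity. An exponentially weak field already removes the free-fermion quantum numbers from the eigenstates.

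Our constant $c$ is small, so the results do not reach the level spacing and do not determine the exponent of the threshold. They do not establish Wigner–Dyson statistics. They also do not cover the relaxation of the total magnetization, which should take a time of order $L/r^2$. The proofs use the weakened bond, its position and the small disorder. We expect all three to be inessential.

# Supplemental Material

Throughout, $L$ is large and $c,C$ are positive constants independent of $L$. We write $\sigma^{x},\sigma^y$ for $\sigma_m^{x},\sigma^y_m$, and $O,O'$ stand for either of them. The free and the full evolution of an operator are $\Xi(t)=e^{iH_0t}\Xi e^{-iH_0t}$ and $\Xi^H(t)=e^{iHt}\Xi e^{-iHt}$.

For many-body operators we use $\|\Xi\|_p=(\mathbb E\operatorname{tr}|\Xi|^p)^{1/p}$. These norms obey Hölder's inequality and are invariant under multiplication by unitaries. The vector $\xi\in\mathbb R^{2L-1}$ collects all disorder variables. The event $\mathcal G=\{|\xi|\le L\}$ has probability at least $1-e^{-L}$.

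## Appendix A: The one-particle problem

### 1. Modes of the clean chain

In this subsection $\xi=0$. Everywhere, $R_{ab}=\langle\psi_a,R\psi_b\rangle$ refers to the clean modes.

**Lemma 1.**

*(a) The gaps between the $e_a$ are at least $cL^{-3}$, and $\psi_a(j)^2\le C/L$.*

*(b) For each $s>0$, $P_{a,a+1}\ge c_s$ when $sL\le a\le(1-s)L$.*

*(c) For each sufficiently small fixed $\alpha>0$ there are distinct modes $a_p,b_p$, indexed by the integers $p$ with $\alpha\le\pi p/n\le2\alpha$ and having momenta $\pi p/n+O(1/n)$, such that*

$$\|(R+1)\psi_{a_p}\|+\|(R-1)\psi_{b_p}\|\le C\alpha,\qquad|R_{a_pb_p}|\ge c\alpha .\tag{A1}$$

*These constants do not depend on $\alpha$. Moreover, $|(e_a-e_b)R_{ab}|\ge c_\alpha/L$ for $a=a_p$, $b=b_{p'}$ and $|p-p'|\le c_\alpha L$.*

*(d) The frequencies $\omega_p=e_{a_p}-e_{b_p}$ equal $n^{-1}F(\pi p/n,1/n)$, where $F$ is analytic near $(0,0)$ and $F(\cdot,0)$ is not a polynomial.*

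*Proof.* Write $e=2\cos k$ and $\theta=nk$. Take $\psi(j)=A\sin kj$ for $j\le m$, and $\psi(j)=A'\sin k(L+1-j)$ for $j>m$. The matching conditions are

$$A\sin2\theta=\lambda A'\sin(3\theta-k),\qquad A'\sin3\theta=\lambda A\sin(2\theta-k).\tag{A2}$$

They have a nonzero solution if and only if

$$\sin2\theta\sin3\theta=\lambda^2\sin(2\theta-k)\sin(3\theta-k).\tag{A3}$$

Put $\varrho e^{i\vartheta}=1-\lambda^2e^{-2ik}$ and $\Phi=5nk+\vartheta(k)$. Then (A3) reads

$$\varrho\cos\Phi=(1-\lambda^2)\cos\theta,\qquad\varrho^2=(1-\lambda^2)^2+4\lambda^2\sin^2k .$$

On $[0,\pi]$ the phase $\Phi$ increases from $0$ to $5n\pi$, with $\Phi'=5n+O(1)$. Since $\varrho>1-\lambda^2$ in the interior, there is a root with $\Phi\in(a\pi,(a+1)\pi)$ for each $a=1,\dots,5n-2$. These are all $L$ eigenvalues. At a root $|\sin\Phi|\ge\lambda\sin k$, so

$$\lambda\sin k_a\le\Phi(k_{a+1})-\Phi(k_a)\le2\pi .\tag{A4}$$

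Also $\sin k_a\ge c/n$, and hence $A^2+A'^2$ is of order $1/n$. This proves (a).

One of $|\sin3\theta|$ and $|\sin(3\theta-k)|$ is at least $\frac12\sin k$. Therefore (A2) gives

$$|A|\ge\tfrac\lambda2|A'|\sin k .\tag{A5}$$

The commutator $[h,R]$ is supported on the weakened bond. Evaluating it gives

$$(e_a-e_b)R_{ab}=2A_aA_b\big[\sin k_a\sin(2\theta_a-2\theta_b)+O(|k_a-k_b|)\big].\tag{A6}$$

In the range of (b), (A5) gives $A_a^2\ge c_s/n$, and (A4) gives $2(\theta_{a+1}-\theta_a)\in[c_s,4\pi/5+o(1)]$. Since $|e_a-e_{a+1}|\le C/n$, part (b) follows.

Now regard $\theta$ and $k$ as independent in (A3). At $k=0$ there are simple roots $\theta=\pi/2$ and $\theta=\pi/3$. They continue to analytic branches $\theta_1(k)$ and $\theta_2(k)$. Define $a_p$ by $nk=\pi p+\theta_1(k)$, and $b_p$ by $nk=\pi p+\theta_2(k)$.

By (A2), $|A'|\le C\alpha|A|$ for $a_p$. By (A2) and (A5), $c\alpha|A'|\le|A|\le C\alpha|A'|$ for $b_p$. This gives the first bound in (A1). It also shows that (A6) has modulus at least $c\alpha^2/n$ for $a=a_p$, $b=b_{p'}$ and $|p-p'|\le c\alpha n$. As $|\omega_p|\le C\alpha/n$, part (c) follows.

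The implicit function theorem gives the representation in (d), with $F(k,0)=-2\sin k\,[\theta_1(k)-\theta_2(k)]\not\equiv0$. By (A3), $e^{i(\theta_1-\theta_2)}$ is an algebraic function of $e^{ik}$. If $F(\cdot,0)$ were a polynomial, this function would equal $\exp[-iF(k,0)/2\sin k]$. It would then have an essential singularity at some multiple of $\pi$, which is impossible. ∎

### 2. Distribution of the energies

For $|\xi|\le2L$ we have $\|h(\xi)-h(0)\|\le C\delta L$. Lemma 1(a) and nondegenerate perturbation theory give

$$\|\psi_a(\xi)-\psi_a(0)\|\le C\delta L^4,\qquad|e_a(\xi)-e_a(0)-\nabla e_a(0)\cdot\xi|\le C\delta^2L^5 .\tag{A7}$$

Define

$$w_0=\delta L^{-8},\qquad\Lambda=L/w_0=L^{d+9}.$$

The next lemma, in the spirit of Wegner's estimate [16], makes the energies effectively independent on scales below $w_0$.

**Lemma 2.** *Let $0<w\le w_0$. The law of $\xi$, restricted to $\mathcal G$, is at most twice a mixture of probability measures with the following properties. Each is supported on a subset of $\{|\xi|\le2L\}$ of diameter at most $L^6w/\delta$. Under each, the law of $(e_1,\dots,e_L)$ is at most $C$ times the uniform law on a cube of side $w$.*

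*Proof.* We first shift one clean eigenvalue by a tridiagonal perturbation. Let $f_j(e)$ solve the clean three-term recurrence with $f_0=0$ and $f_1=1$. For $e\in[-2,2]$, the transfer matrix across each uniform segment is $O(L)$, so $|f_j|\le CL^2$. Markov's inequality for polynomials gives $|f_j'|\le CL^4$.

At $e=e_a$, define an antisymmetric matrix by $\mathcal K_{ij}=f_if'_j/\|f\|^2$ for $i>j$. We have $(h-e)f=0$, and $(h-e)f'=f$ on the sites $j<L$. Hence $[h,\mathcal K]_{ij}=-\psi_a(i)\psi_a(j)$ for $i\ge j+2$. Thus $\psi_a\psi_a^T+[h,\mathcal K]$ is symmetric and tridiagonal, and its expectation in $\psi_b$ is $\delta_{ab}$. Its Hilbert–Schmidt norm is $O(L^{9/2})$.

These matrices define a linear map $\Theta:\mathbb R^L\to\mathbb R^{2L-1}$ with $\|\Theta\|\le CL^5$ and $\nabla e(0)\,\Theta=\delta\cdot\mathbb 1$. Let $v$ be uniform on $[0,\,w/(\delta(1+1/L))]^L$. For $|\xi|\le L+1$, translation by $\Theta v$ changes the Gaussian density by a factor of at most $2$. So the restricted law is at most twice a mixture, over such $\xi$, of the laws of $\xi+\Theta v$.

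By (A7) and the Hellmann–Feynman formula, the derivative of $v\mapsto e(\xi+\Theta v)/\delta$ is $\mathbb 1+O(\delta L^{10})$. This map is therefore injective, has Jacobian $1+o(1)$, and takes values in a cube of side $w/\delta$. ∎

### 3. Absence of recurrences at polynomial times

Define $R(t)_{ab}=R_{ab}e^{i(e_a-e_b)t}$, with the clean $R_{ab}$ and the true energies. Put

$$\mathcal D(t)=\sum_{a\ne b}|(R(t)R)_{ab}|^2 .$$

**Lemma 3.** *There is $c_0>0$ such that $\mathcal D(t)\ge ct^2/(1+|t|)$ on $\mathcal G$ for $|t|\le c_0L$. For each fixed $c'>0$ and all $|t|\le2\Lambda$,*

$$\mathbb E\,e^{-c'\mathcal D(t)}\le Ce^{-c|t|}+Ce^{-L^{1/10}}.$$

*Proof.* Take $t\ge0$ and fix a small $\alpha$ in Lemma 1. The unitary $R(t)R$ has diagonal entries $\sum_bP_{ab}e^{i(e_a-e_b)t}$. Therefore

$$\mathcal D(t)=\sum_{a,b,b'}P_{ab}P_{ab'}[1-\cos(e_b-e_{b'})t]\ge2\sum_{a,b}P_{aa}P_{ab}[1-\cos(e_a-e_b)t].\tag{A8}$$

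By (A1), $P_{a_pa_p}\ge\frac12$. For $t\le c_0L$, keep the pairs $(a_p,b_{p'})$ with $|p-p'|\le cL/(1+t)$. They satisfy $|e_a-e_b|t\le1$, and each contributes at least $ct^2/L^2$. This proves the first claim.

Now let $c_0L\le t\le2\Lambda$. By (A8),

$$\mathcal D(t)\ge c\sum_p(1-\cos t\omega_p).$$

*Clean phases.* Fix an integer $l>d+8$. By Lemma 1(d), $|\partial_k^lF(k,1/n)|$ lies between two positive constants on some subinterval of $[\alpha,2\alpha]$. There, take the $l$-th finite difference of $p\mapsto t\omega_p(0)$, with step $\lfloor cn(n/t)^{1/l}\rfloor$ and $c$ small. The step tends to infinity, and the modulus of the difference lies between a positive constant and $1$.

Hence one of the $l+1$ values involved is at distance at least $c_1>0$ from $2\pi\mathbb Z$. It follows that at least $cL$ indices $p$ have this property. Select $\lfloor L^{1/3}\rfloor$ of them, at mutual distances at least $cL^{2/3}$.

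*Effect of disorder.* By (A7), on $\mathcal G$ we have $t\omega_p(\xi)=t\omega_p(0)+g_p+o(1)$, where the $g_p=t\nabla\omega_p(0)\cdot\xi$ are jointly Gaussian. Their variances are at most $Cs^2$, with $s=t\delta/\sqrt L$. We claim that the covariance matrix of the selected $g_p$ is at least $cs^2\cdot\mathbb 1$.

On the sites $j\le m$, put $v_p(j)=\psi_{a_p}(j)^2-\psi_{b_p}(j)^2$ and $v'_p(j)=\cos2k_{a_p}j$, with clean modes. Summing geometric series and using (A1), we find $\langle v_p,v_p'\rangle\le-c$. For distinct selected indices we find $\langle v_p,v'_{p'}\rangle=O(L^{-2/3})$ and $\langle v_p',v'_{p'}\rangle=O(L^{1/3})$. So for every real unit vector $\beta$,

$$\Big|\Big\langle\sum\beta_pv_p,\sum\beta_pv'_p\Big\rangle\Big|\ge c,\qquad\Big\|\sum\beta_pv_p'\Big\|\le C\sqrt L .$$

Thus $\|\sum\beta_pv_p\|\ge c/\sqrt L$. Since $\partial\omega_p/\partial\xi_j'=\delta\,v_p(j)$, the claim follows.

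If $s\le L^{-1/10}$, all selected $|g_p|$ are below $c_1/2$ outside an event of probability $Le^{-cL^{1/5}}$. Then $\mathcal D\ge cL^{1/3}$ on $\mathcal G$.

If $s>L^{-1/10}$, write the selected $g_p$ as independent Gaussians of variance $cL^{-1/5}$ plus an independent remainder. Given the remainder, the phases $t\omega_p(0)+g_p$ are independent. Each is at distance at least $cL^{-1/10}$ from $2\pi\mathbb Z$ with probability at least $\frac12$. So $\mathcal D\ge cL^{2/15}$ on $\mathcal G$, outside an event of probability $e^{-cL^{1/3}}$. ∎

## Appendix B: Correlation functions on the integrable line

### 1. A determinant bound

Suppose that conjugation by a unitary $\Xi$ acts on the $2L$ Majorana operators by an orthogonal matrix $\mathcal O$. It then acts on the full operator algebra by $\bigoplus_j\wedge^j\mathcal O$. Taking the trace of this action gives the standard identity

$$|\operatorname{tr}\Xi|^2=\det\frac{1+\mathcal O}2\le e^{-\|\mathcal O-1\|_{HS}^2/8}.\tag{B1}$$

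The inequality follows from $|\cos\theta|\le e^{-\frac12\sin^2\theta}$.

A *word* of length $k$ is a product of $k$ letters, each of the form $O(t_j)$ or $q_a$. Let $u$ be the ordered product of the $R(t_j)$ over its spin letters. If the number of spin letters is odd, the trace vanishes by parity.

Up to phases, $O$ is $\prod_{j\le m}\sigma_j^z$ times one Majorana operator, and $q_a$ is a product of two Majorana operators. The string implements $R$. For an even number of spin letters, $\mathcal O$ therefore differs by rank at most $2k$ from the real form of $\prod_je^{iht_j}Re^{-iht_j}$. This changes $\|\mathcal O-1\|_{HS}^2$ by at most $8k$. By (A7), on $\mathcal G$ the matrix of that product in the mode basis is within $o(1)$ of $u$ in Hilbert–Schmidt norm. Hence every word satisfies

$$|\operatorname{tr}\Xi|\le C_k\,e^{-\|u-1\|_{HS}^2/10}\quad\text{on }\mathcal G.\tag{B2}$$

### 2. Words with an isolated time

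**Lemma 4.** *Suppose that the time of one spin letter of a word of length $k$ is at distance at least $\Lambda$ from the times of all its other spin letters. Then $\mathbb E|\operatorname{tr}\Xi|\le C_ke^{-c_kL}$, uniformly in the times.*

*Proof.* Take $a=a_p$ and $b=b_p$, and write $u=R(t_1)u'$. By (A1),

$$R(t_1)|a\rangle=-|a\rangle+O(\alpha),\qquad u'|b\rangle=|b\rangle+O(k\alpha).$$

Expanding the scalar product of these vectors gives $u_{ab}=R(t_1)_{ab}-u'_{ab}+O(k\alpha^2)$. By induction,

$$u_{ab}=R_{ab}\,f(\omega_p)+O(k^2\alpha^2),\qquad f(\omega)=\sum_j(-1)^{j-1}e^{i\omega t_j}.$$

Choose $\alpha=\alpha(k)$ so small that $|f(\omega_p)|\ge\frac12$ implies $|u_{ab}|\ge c_k$.

By Lemma 2 with $w=w_0$, we may take the energies independent and uniform on intervals of length $w_0$, at the cost of a constant factor. The $\omega_p$ are then independent. If $t_i$ is the isolated time, the mean of $f(\omega_p)e^{-i\omega_pt_i}$ is $\pm1+O(k/L)$, because $\Lambda w_0=L$. As $|f|\le k$, the event $|f(\omega_p)|\ge\frac12$ has probability at least $1/4k$.

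There are at least $c_kL$ indices $p$. The binomial tail bound gives $\|u-1\|_{HS}^2\ge c_kL$ outside an event of probability $e^{-c_kL}$. Now apply (B2). ∎

### 3. Pairs of nearby times

Let $[\Xi]$ be the diagonal part of $\Xi$ in the Fock basis. It is the average of $\Xi_\theta=e^{i\sum\theta_aq_a/2}\,\Xi\, e^{-i\sum\theta_aq_a/2}$ over independent uniform angles $\theta_a$.

Let $C_{OO'}(\ell)$ be the value of $\operatorname{tr}O(\ell)O'$ in the infinite clean chain. Rotation about the $z$ axis and the spin-flip symmetry at $z=0$ give

$$C_{xx}=C_{yy}=C_0(\ell)\cos z\ell,\qquad C_{xy}=-C_{yx}=\pm C_0(\ell)\sin z\ell ,\tag{B3}$$

with $C_0$ real and even.

**Lemma 5.** *Let $\Xi=O(\ell)QO'$, with $Q=1$ or $Q=q_b$ and $|\ell|\le2\Lambda$. The following hold uniformly in $b$.*

*(a) For every $M\ge1$, $\ \big\|M^{-1}\sum_{i=0}^{M-1}\Xi(i\Lambda)-[\Xi]\big\|_2\le L^CM^{-1/4}+Ce^{-L/2}$.*

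*(b) $\|[\Xi]\|_2^2\le Ce^{-c|\ell|}+Ce^{-L^{1/10}}$.*

*(c) For fixed $\ell$, in the norm $\|\cdot\|_2$,*

$$[O(\ell)O']-C_{OO'}(\ell)\to0,\qquad[\sigma^x(\ell)q_b\sigma^x]-C_{xx}(\ell)\sum_aP_{ab}q_a\to0 .$$

*Proof.* (a) Use Lemma 2 with $w=1/(\Lambda\sqrt M)$. On $\{|\xi|\le2L\}$, the matrix of $\Xi$ in the Fock basis is $L^C$-Lipschitz in $\xi$, in operator norm. On each component of the mixture we may therefore freeze it, with error $L^CM^{-1/2}$.

An off-diagonal entry is multiplied by $M^{-1}\sum_je^{ij\Lambda\omega}$, where $\omega$ contains some $e_a$ with coefficient $\pm1$. The squared modulus of this factor, averaged over $e_a$, is at most $2\pi M^{-1/2}$. Summing over the entries proves (a).

(b) We have $\operatorname{tr}|[\Xi]|^2=\mathbb E_\theta\operatorname{tr}\Xi_\theta^\dagger\Xi$. With $u=R(\ell)R$, the proof of (B2) bounds this on $\mathcal G$ by

$$C\,\mathbb E_\theta\exp\Big(-\frac1{10}\sum_{a,a'}|u_{aa'}|^2|e^{i\theta_a}-e^{i\theta_{a'}}|^2\Big).$$

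A random choice shows that some set $I$ of modes satisfies $\sum_{a\in I,\,a'\notin I}|u_{aa'}|^2\ge\mathcal D(\ell)/4$. Keep only these terms and condition on the angles outside $I$. The row sums are then independent, lie in $[0,4]$, and have total mean at least $\mathcal D(\ell)/2$. Since $e^{-v/10}\le1-v/20$ on $[0,4]$, the average is at most $e^{-\mathcal D(\ell)/40}$. Lemma 3 completes the proof.

(c) Work on $\mathcal G$, and write $q(\psi)=2c^\dagger(\psi)c(\psi)-1$. Conjugation by $\sigma^x$ acts as $-R$ on all fermions except the one at site $m$. Since $\psi_b(m)^2\le C/L$, we have $\sigma^xq_b\sigma^x=q(R\psi_b)+o(1)$ in operator norm. Also $[q(R\psi_b)]=\sum_aP_{ab}q_a+o(1)$.

By the Lieb–Robinson bound [17], $O(\ell)O'$ can be approximated in norm, to any accuracy, by an even polynomial in the Majorana operators of a fixed interval around $m$. Its constant term approximates $C_{OO'}(\ell)$. It remains to show that $[\Xi']\to0$ when $\Xi'$ is a nonconstant monomial in these operators, possibly multiplied by $q(R\psi_b)$.

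Expand $\operatorname{tr}\Xi_\theta'^\dagger\Xi'$ by Wick's rule, and follow one local Majorana operator of $\Xi'$, at site $j$. Its contractions with the other local operators of $\Xi'$ vanish. Those with the two factors of $q(R\psi_b)$ are $O(L^{-1/2})$. Its contraction with any factor of $\Xi'_\theta$ has mean square at most $C\max_a\psi_a(j)^2\le C/L$. So every term tends to zero in mean. ∎

### 4. Positivity of $\gamma$

We use the splitting of the XX chain into two Majorana chains, as in Ref. [18]. Let $z=0$ and $\xi=0$, and put $c_j=i^j(\chi_j+i\chi_j')/2$. Then $H_0=H_1+H_2$, where $H_1=\frac i2\sum b_j\chi_j\chi_{j+1}$ and $H_2$ is the same expression in $\chi'$.

Conjugation by $\sigma^x$ reverses the sign of bond $m$ in one chain and of bond $m-1$ in the other. Call the resulting Hamiltonians $\tilde H_1,\tilde H_2$. Then

$$C_0=F_1F_2,\qquad F_j(t)=\lim_{L\to\infty}\operatorname{tr}e^{iH_jt}e^{-i\tilde H_jt}.$$

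The limits exist by the Lieb–Robinson bound. Each $F_j$ is positive definite, with $F_j(0)=1$.

On the relevant chain, the orthogonal matrix in (B1) is unitarily equivalent to $R(\pm t)R$, up to a perturbation of rank two. The first part of Lemma 3 gives $|F_j(t)|\le Ce^{-c|t|}$. So both Fourier transforms are nonnegative, real analytic and not identically zero, and hence positive almost everywhere. Their convolution is continuous and positive everywhere, and it is proportional to $\gamma(z)$.

## Appendix C: The evolution at exponentially long times

In this appendix and the next we work along a sequence $L\to\infty$, with a time scale $T$ satisfying

$$\frac{\log T}{\log L}\to\infty,\qquad\frac{\log T}L\to0 .\tag{C1}$$

We take $y=0$ and $x=r=\kappa T^{-1/2}$, where $\kappa$ is bounded and $z$ converges.

Divide time into *cells* $[i\Lambda,(i+1)\Lambda)$. A *block* $B$ is a union of consecutive cells, and its *size* is $\eta=|B|/T$. Define

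$$X_O(B)=T^{-1/2}\int_BO(s)\,ds,\qquad Y_{OO'}(B)=T^{-1}\iint_{s>s',\ s,s'\in B}O(s)O'(s')\,ds\,ds' .$$

We abbreviate $X=X_x$ and $Y=Y_{xx}$. From now on $Q=\sum_b\beta_bq_b$ is a nonrandom convex combination, and $PQ=\sum_{a,b}P_{ab}\beta_bq_a$.

The *near* part of a double time integral is the part where $s,s'$ lie in equal or adjacent cells. The rest is the *far* part. Uniformly for $|B|\ge T^{1/6}$, in every norm $\|\cdot\|_p$ with $p<\infty$,

$$Y_{OO'}^{\rm near}=\eta\int_0^\infty C_{OO'}(\ell)\,d\ell+o(\eta),\qquad(XQX)^{\rm near}=\eta\gamma\,PQ+o(\eta).\tag{C2}$$

To see this, fix $\ell=s-s'$ and the position of $s'$ inside its cell, and sum over the $M$ cells of $B$. By (C1), $M$ exceeds every power of $L$. So the end cells are negligible, and Lemma 5(a) replaces the sum by $M[\Xi]$. Parts (b) and (c) then give (C2) by dominated convergence in $\ell$. The bounds pass from $\|\cdot\|_2$ to $\|\cdot\|_p$ because $\Xi$ has operator norm one. The same proof applies if only equal cells are kept.

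### 1. Moments

We use the noncommutative Khintchine inequality [19]. For independent random signs $\epsilon_i$ and $p\ge2$, with the norm including the average over signs,

$$\Big\|\sum\epsilon_iV_i\Big\|_p\le C\sqrt p\,\max\Big(\Big\|\sum V_i^\dagger V_i\Big\|_{p/2},\Big\|\sum V_iV_i^\dagger\Big\|_{p/2}\Big)^{1/2}\le C\sqrt p\,\Big(\sum\|V_i\|_p^2\Big)^{1/2}.\tag{C3}$$

**Lemma 6.** *For each even $p\ge2$, all large $L$ and $T^{1/5}\le|B|\le T$,*

$$\|X_O(B)\|_p\le C\sqrt{p\eta},\qquad\|Y_{OO'}(B)\|_p\le C\eta\,p\log p ,$$

*where $C$ does not depend on $p$.*

*Proof.* Let $V_i^O$ be $X_O$ evaluated on cell $i$. Its operator norm is at most $\Lambda T^{-1/2}$. By (C2) and the triangle inequality, it suffices to fix residues $i_0,j_0$ modulo 4 and to bound

$$\Sigma_1=\sum_{i\equiv i_0}V_i^O,\qquad\Sigma_2=\sum_{i\equiv i_0,\ j\equiv j_0,\ i\ge j+2}V_i^OV_j^{O'}.$$

Among the cells with these residues, join adjacent ones into *groups*. A group has at most two cells, and distinct groups are at least $\Lambda$ apart. The condition $i\ge j+2$ says exactly that the group of $i$ comes after the group of $j$.

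*Inserting signs.* Multiply each $V_i$ by a random sign attached to its group. Expand $\operatorname{tr}(\Sigma^\dagger\Sigma)^{p/2}$ into monomials, of degree $k=p$ for $\Sigma_1$ and $k=2p$ for $\Sigma_2$. Averaging over the signs removes the monomials in which some group occurs an odd number of times. These are of two kinds.

- Some group occurs exactly once. By Lemma 4, these monomials contribute at most $C_k(\eta\sqrt T)^ke^{-c_kL}$ in total.
- Every group that occurs does so at least twice, and one does so at least three times. There are $O(M^{(k-1)/2})$ such monomials. They contribute at most $C_k(\eta\Lambda)^{k/2}M^{-1/2}$.

By (C1), both contributions are $o(\eta^{k/2})$. We may therefore work with the signed sums.

*The signed sums.* The equal-cell version of (C2) gives $\sum_i(V_i^O)^2=\gamma\eta+o(\eta)$. So (C3) bounds the signed $\Sigma_1$ by $C\sqrt{p\eta}$, for any block with $|B|\ge T^{1/6}$. For an arbitrary block, (C3) gives the weaker bound $C\sqrt{p\eta\Lambda}$.

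For $\Sigma_2$, bisect the set of groups repeatedly. Level $l$ contributes at most $2^l$ products, each of a signed sum over a later half and a signed sum over the earlier half. Given the disorder, the products at one level are independent and symmetric, so (C3) applies to their sum.

If $2^l\le\Lambda^4$, each product has norm at most $Cp\eta2^{-l}$. The triangle inequality and (C3) bound the level by $C\eta\min(p,\,p^{3/2}2^{-l/2})$. These levels sum to at most $C\eta p\log p$. If $2^l>\Lambda^4$, the level is at most $Cp^{3/2}\eta\Lambda2^{-l/2}$. These levels sum to $o(\eta)$. ∎

### 2. Expansion on a block

Let $U(s,s_0)=e^{iH_0s}e^{-iH(s-s_0)}e^{-iH_0s_0}$. For $B=[s_0,s_1)$, put $U(B)=U(s_1,s_0)$ and

$$Z_O(B)=T^{-1/2}\int_BU(s,s_0)^\dagger\, O(s)\,U(s,s_0)\,ds .$$

Their second-order approximations are

$$\hat U=1-i\kappa X-\kappa^2Y,\qquad\hat Z_O=X_O+i\kappa(Y_{Ox}^\dagger-Y_{Ox}).$$

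We also need the self-adjoint operator $S=\kappa X-\frac i2\kappa^2(Y-Y^\dagger)$.

**Lemma 7.** *For $T^{1/5}\le|B|\le T$ and each $p<\infty$, the operators $U-e^{-iS}$, $U-\hat U$ and $Z_O-\hat Z_O$ have $\|\cdot\|_p$ norm at most $C_p(\eta^{3/2}+\eta T^{-1/10})$.*

*Proof.* We have $Y+Y^\dagger=X^2$. Taylor's formula and Lemma 6 give $\|e^{-iS}-\hat U\|_p\le C_p\eta^{3/2}$.

Split $B$ into an earlier half $B_1$ and a later half $B_2$. Then $U=U_2U_1$, $X=X_1+X_2$ and $Y=Y_1+Y_2+X_2X_1$. It follows that $\|\hat U_2\hat U_1-\hat U\|_p\le C_p\eta^{3/2}$, and likewise with $e^{-iS}$ in place of $\hat U$. By unitarity, $\mathcal E(B)=\|U-e^{-iS}\|_p$ satisfies

$$\mathcal E(B)\le\mathcal E(B_1)+\mathcal E(B_2)+C_p\eta^{3/2}.\tag{C4}$$

Iterate until the blocks have length between $T^{1/5}$ and $3T^{1/5}$. On each of these, the Dyson series gives an error $O(T^{-9/10})$ in operator norm. There are at most $\eta T^{4/5}$ of them. The last terms in (C4) add up to a geometric series. This proves the two claims about $U$.

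For the third claim, note that

$$Z_O=Z_{O,1}+U_1^\dagger Z_{O,2}U_1,\qquad\hat Z_O=\hat Z_{O,1}+\hat Z_{O,2}+i\kappa[X_1,X_{O,2}].$$

Since $U_1=1-i\kappa X_1+O(\eta)$ in every $\|\cdot\|_p$, we get $\hat Z_O=\hat Z_{O,1}+U_1^\dagger\hat Z_{O,2}U_1+O(\eta^{3/2})$. So $\|Z_O-\hat Z_O\|_p$ also satisfies (C4), with the same bound on the smallest blocks. ∎

### 3. Loss of memory

A block has *fixed size* if its size converges to a positive number.

**Lemma 8.** *Let $B$ have fixed size $\eta<1$. Let $\Omega$ be a product of a fixed number of factors $Q$, $U(B')^{\pm1}$ and $Z_O(B')$, where the blocks $B'$ have fixed size and precede $B$. Then $\mathbb E|\operatorname{tr}\Omega\Xi|\to0$ when $\Xi$ is $X_O(B)$, $Y_{OO'}^{\rm far}(B)$, $Y_{OO'}^{\rm far}(B)^\dagger$ or $(XQX)^{\rm far}(B)$.*

*Proof.* First let $\Omega$ instead be a fixed polynomial in $Q$'s and in the $X$'s, $Y$'s and $Y^\dagger$'s of earlier blocks. In $X_O(B)$, discard the first cell, whose contribution has operator norm $o(1)$. In every case the latest time in $\Xi$ is then isolated. By Lemma 4 and (C1), the expectation is at most $C_kT^ke^{-c_kL}\to0$, for some fixed $k$.

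The operators $\Xi$ are bounded in $\|\cdot\|_2$, by Lemma 6 and (C2). So it suffices to approximate $\Omega$ by such polynomials, to any accuracy, along a subsequence of any given subsequence.

Divide $B'$ into $J$ nearly equal blocks. By Lemma 7, $Z_O(B')$ is within $O(J^{-1/2})+o(1)$ of a sum of $\hat Z$'s conjugated by $U$'s. Similarly, $U(B')$ is within $O(J^{-1/2})+o(1)$ of a product of exponentials $e^{-iS}$. By Hölder's inequality, it remains to approximate one exponential in any given $\|\cdot\|_p$.

Pass to a subsequence on which the spectral law of $S$ under $\mathbb E\operatorname{tr}$ converges. By Lemma 6, all moments converge too, and the even limiting moments satisfy $m_p^{1/p}\le Cp\log p$. Thus Carleman's condition $\sum_jm_{2j}^{-1/2j}=\infty$ holds. For a measure satisfying this condition, polynomials are dense in $L^p$ for every $1\le p<\infty$ [20]. Approximating $s\mapsto e^{-is}$ in this way completes the proof. ∎

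## Appendix D: Proofs of the theorems

Rotation about the $z$ axis preserves $H_0$ and every $q_a$, so we may take $y=0$ and $x=r$.

Suppose that Theorem 1, Theorem 2 or the first part of Theorem 3 fails for some $\varepsilon$ and $K$. Taking $c=1/j$ and $C=L_0=j$ gives a sequence of counterexamples satisfying (C1). Here $T=1/\mu$ for Theorems 1 and 2, and $T=r^{-2}$ for Theorem 3. Pass to a subsequence on which $z$, $\kappa$ and, for Theorem 2, $t/T$ converge. It suffices to prove convergence in mean along every such sequence.

Rounding a time to a cell boundary changes $U$ and $Z_O$ by $O(\Lambda T^{-1/2})$. We ignore it.

### 1. The cone

Put

$$Z_O(\tau)=Z_O([0,\tau T))=T^{-1/2}\int_0^{\tau T}O^H(t)\,dt .$$

Lemmas 6 and 7 give $\|Z_O(\tau)\|_2\le C(1+\tau)$. We claim that, in mean,

$$\operatorname{tr}Z_O(\tau)Z_{O'}(\tau')-\gamma\,\delta_{OO'}\min(\tau,\tau')\to0 .\tag{D1}$$

Partition the time interval into blocks $B_j$ of fixed sizes $\eta_j\le\eta$, with $\tau T$ and $\tau'T$ among the endpoints. The increment of $Z_O$ on $B_j$ is $U_j^\dagger Z_O(B_j)U_j$, where $U_j$ propagates up to the start of $B_j$.

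Pair this increment with the value of $Z_{O'}$ at a partition point not later than the start of $B_j$. By Lemma 7, we may replace $Z_O(B_j)$ by $\hat Z_O(B_j)$, at a cost $O(\eta_j^{3/2})+o(1)$. The term $X_O$ and the far parts of the $Y$'s vanish in the limit, by Lemma 8. The near parts cancel, because their limit in (C2) is a real scalar. The same holds with $O$ and $O'$ exchanged.

Two increments on the same block give $\operatorname{tr}X_OX_{O'}+O(\eta_j^{3/2})+o(1)$. We have $X_OX_{O'}=Y_{OO'}+Y_{O'O}^\dagger$. By Lemma 8, (C2) and (B3), its trace is $\eta_j\gamma\delta_{OO'}+o(1)$. Summing over $j$ leaves an error $O(\sqrt\eta)+o(1)$. Letting $\eta\to0$ proves (D1).

Now observe that

$$\Big|\int_0^\infty(1-\mu t)e^{-\mu t+i\omega t}\,dt\Big|^2=\frac{\omega^2}{(\omega^2+\mu^2)^2}.$$

Hence $G^\mu_{\alpha\beta}=\operatorname{tr}\mathcal A_\alpha\mathcal A_\beta$, where

$$\mathcal A_\alpha=\int_0^\infty g'(\mu t)\,(\partial_\alpha H)^H(t)\,dt,\qquad g(\tau)=\tau e^{-\tau}.\tag{D2}$$

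We have $\partial_zH=\frac12\sum_j\sigma_j^z$ and $i[H,\partial_zH]=r\sigma^y$. Integrating by parts in the $z$ component gives

$$\sqrt\mu\,\mathcal A_x=\int g'\,dZ_x,\qquad\sqrt\mu\,\mathcal A_y=\int g'\,dZ_y,\qquad\sqrt\mu\,\mathcal A_z=-\frac r\mu\int g\,dZ_y .$$

Write $\int f\,dZ=-\int f'Z\,d\tau$, and apply (D1) with dominated convergence. Since

$$\int_0^\infty g'^2=\int_0^\infty g^2=\frac14,\qquad\int_0^\infty gg'=0,$$

the Gram matrix of the three integrals is $\frac\gamma4\mathbb 1+o(1)$ in mean. As $\gamma>0$, Theorem 1 follows. ∎

### 2. The conserved charges

By Lemmas 6 and 7, on a block of fixed size $\eta$,

$$U^\dagger QU=Q+i\kappa[X,Q]+\kappa^2(XQX-Y^\dagger Q-QY)+O(\eta^{3/2})+o(1).$$

By (C2), the near part of the second-order term is $-\eta\kappa^2\gamma(1-P)Q+o(1)$. By Lemma 8, its far part and the commutator vanish in the limit when traced against $U_jq_bU_j^\dagger$, where $U_j$ propagates up to the start of the block.

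Fix $\tau$. For $0\le s\le\tau$, let $Q_s=e^{-(\tau-s)\kappa^2\gamma(1-P)}q_a$. This is a convex combination of the $q$'s. Consider

$$\varphi(s)=\operatorname{tr}\big(q_b\,U(sT,0)^\dagger\, Q_s\,U(sT,0)\big).$$

We have $Q_s=Q_{s+\eta}-\eta\kappa^2\gamma(1-P)Q_{s+\eta}+O(\eta^2)$ in operator norm. Therefore

$$\mathbb E|\varphi(s+\eta)-\varphi(s)|\le C\eta^{3/2}+o(1).$$

Summing over the blocks and letting $\eta\to0$ gives $\varphi(\tau)-\varphi(0)\to0$ in mean. Since $\operatorname{tr}q_aq_b=\delta_{ab}$, this reads

$$\operatorname{tr}\big(q_a^H(\tau T)\,q_b\big)-(e^{-\tau TW})_{ab}\to0 .\tag{D3}$$

The modes may depend on $L$, so the convergence is uniform in $a$ and $b$. Also $\|U(B)-1\|_2\le C\sqrt\eta+o(1)$, so we may replace $\tau$ by any convergent sequence. This is the first statement of Theorem 2.

For the second, insert (D3) into (D2) and use dominated convergence. The result follows from

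$$\int_0^\infty\!\!\int_0^\infty g'(\mu t)\,g'(\mu t')\,e^{-\Gamma|t-t'|}\,dt\,dt'=\frac{\Gamma}{2\mu(\mu+\Gamma)^2}.\qquad∎$$

### 3. The threshold

Take $T=r^{-2}$ and fix $\tau>0$. In any eigenbasis of $H$,

$$\frac1N\sum_\nu\langle\nu|q_a|\nu\rangle^2\le\frac1N\sum_{\nu,\nu'}\frac{|\langle\nu|q_a|\nu'\rangle|^2}{1+(\tau T\omega_{\nu\nu'})^2}=\int_0^\infty e^{-v}\operatorname{tr}\big(q_a^H(v\tau T)\,q_a\big)\,dv .$$

By (D3),

$$\mathbb E D\le L^{-1}\operatorname{Tr}\,[1+\tau\gamma(1-P)]^{-1}+o(1).$$

The matrix $1-P$ is the graph Laplacian with weights $P_{ab}$. By Lemma 1(b), it dominates $c_s$ times the Laplacian of the path $sL\le a\le(1-s)L$. The $j$-th nonzero eigenvalue of that path is at least $c(j/L)^2$. Hence

$$\limsup\mathbb ED\le2s+C_s\tau^{-1/2}.$$

Let $\tau\to\infty$ and then $s\to0$. This gives $\mathbb ED\to0$, and proves the first part of Theorem 3.

For the second part, note that the energy difference of two distinct Fock states is $\sum_as_a(z+e_a)$, for some nonzero $s\in\{0,\pm1\}^L$. Apply Lemma 2 with $w=w_0$, and take a union bound over $s$. All these differences exceed $(7/2)^{-L}$ in modulus, outside an event of probability

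$$C(6/7)^L/w_0+e^{-L}\to0 .$$

The perturbation has operator norm $r\le4^{-L}$. So, up to a phase, every eigenvector of $H$ is within $O((7/8)^L)$ of a Fock state. Therefore $D\to1$. ∎
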